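\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Order-Gap Stopping:\\
A Short Proof from Invariant Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
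\maketitle

\begin{abstract}
A learner that alternates between two operators can be stopped when they
nearly commute along its trajectory. Guha's stopping theorem bounds the
running time and the error of this rule under bounded noise. We give a short,
self-contained proof based on one fact: the distance to the fixed point, less
the radius of the noise ball, contracts at every step. One argument covers
noiseless, noisy and state-dependent sampling. It also gives more. Termination
holds almost surely, every window length is allowed, and the additive noise
term in the final error bound disappears.

The error bounds need the stopping window to lie in the ball where the
order-gap is assumed sensitive. The original paper notes this requirement, but
leaves it out of the theorem and tries to derive it. We show by a
one-dimensional example that it cannot be derived, and that the printed error
bounds are false without it. We prove them whenever it holds. Under the printed
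hypotheses, a deterministic delay enforces it with no change to any stated
constant.
\end{abstract}

\noindent\textbf{Keywords.}
order-gap; stopping rules; non-commuting operators; random contractions;
invariant sets.

\setcounter{tocdepth}{2}
\tableofcontents

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

Symbols agree with \cite{guha} where possible. Our $\eps_\star$ is written
$\eps_\star^{(M)}$ there.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}l l l@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Reference} \\
\midrule
$Q$, $P_e$ & Consolidation and expansion operators & \S\ref{sec:dynamics} \\
$\Omega_s$, $g_s$ & Order-gap at step $s$ and its conditional mean & \S\ref{sec:dynamics} \\
$\av{x}_k$ & Average of $x_k,\dots,x_{k+w-1}$ & \S\ref{sec:rules} \\
$\gamma$, $M$ & Contraction rate $\rho L$ and noise bound & \S\ref{sec:setting} \\
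$\mu$, $r$ & Sensitivity coefficient and radius & \S\ref{sec:setting} \\
$d_s$, $R_0$ & Distance $\norm{\theta_s-\theta^\star}$ and its initial value & \S\ref{sec:setting} \\
$b$, $\eps_\star$, $K$ & Noise radius, noise floor, order-gap envelope & Eq.~\eqref{eq:constants} \\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}
\label{sec:intro}

An iterative learner cannot observe its distance from equilibrium, so it has
to decide when to stop from some other quantity. Guha \cite{guha} proposes the
\emph{order-gap}, the discrepancy between applying the learner's two operators
in one order and in the other. The theory in that paper leads up to a stopping
theorem \cite[Theorem~4.17]{guha}, which also has a noiseless form
(Theorem~4.16) and a state-dependent form (Theorem~4.23). It says that a moving
average of the order-gap soon falls below any threshold above the noise floor,
and that the state is then near the fixed point.

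The original argument obtains every conclusion of the noisy theorem on a
two-sided Azuma--Hoeffding event. For termination, it divides the margin above
the noise floor between a transient and a fluctuation, which requires a long
window. For the error, it compares an entrance time with the stopping bound,
picks a good point in the window by pigeonhole, and sums the noise from there
to the endpoint. Most of these steps can be dropped, for the following reason.

\begin{quote}
\emph{Outside the noise ball, every step moves the state toward the fixed
point. Inside it, the order-gap is already below the threshold.}
\end{quote}

This paper contributes the following.

\begin{itemize}
\item \textbf{A short proof (Lemma~\ref{lem:main}, Theorem~\ref{thm:main}).}
      Termination takes one line, and the endpoint bound takes two. The only
      probabilistic step is a one-sided tail estimate, which we prove from
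      Markov's inequality. No result of \cite{guha} and no concentration
      theorem is assumed.

\item \textbf{Stronger conclusions (Corollary~\ref{cor:original}).}
      The time bound holds with probability one, the condition on the window
      length is removed, and the endpoint bound improves from
      $(\eps+\eta)/\mu+\rho M/(1-\gamma)$ to $(\eps+\eta)/\mu$.

\item \textbf{A necessary correction (Proposition~\ref{prop:counter}).}
      Section~4.1 of \cite{guha} observes that the stopping window must lie in
      the sensitivity ball. The printed hypotheses do not ensure this, and
      under those hypotheses alone the error bounds can fail with probability
      one. We therefore state the requirement explicitly. It is automatic if
      sensitivity is global or the initial state lies in the ball.
\end{itemize}

Section~\ref{sec:framework} defines the stopping rules.
Section~\ref{sec:theory} contains the whole proof, and
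Section~\ref{sec:original} compares the result with the printed statements.
Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and the
scope of the result.

\section{The Framework}
\label{sec:framework}

\subsection{Dynamics and the Order-Gap}
\label{sec:dynamics}

Let $\X$ be a Banach space, and let $Q$ and $P_e$ be maps from $\X$ to itself,
where $e$ ranges over a measurable space of events. All maps are taken to be
jointly measurable. From a fixed $\theta_0$, the state evolves by
\[
  \theta_{s+1}=Q(P_{e_s}(\theta_s)).
\]
Given $\F_s:=\sigma(e_0,\dots,e_{s-1})$, the event $e_s$ has law
$P(\cdot\mid\theta_s)$. Independent sampling is the case of a constant kernel.
The order-gap and its mean are
\[
  \Omega(\theta;e):=\norm{Q(P_e(\theta))-P_e(Q(\theta))},
  \qquad
  g(\theta):=\int\Omega(\theta;e)\,P(de\mid\theta).
\]
Write $\Omega_s:=\Omega(\theta_s;e_s)$ and
$g_s:=g(\theta_s)=\mathbb{E}[\Omega_s\mid\F_s]$.

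\subsection{Two Stopping Rules}
\label{sec:rules}

Fix a threshold $\eps>0$ and an integer $w\ge1$. For any sequence $(x_s)$, put
\[
  \av{x}_k:=\frac1w\sum_{s=k}^{k+w-1}x_s \qquad (k\ge0).
\]
Window $k$ \emph{passes} if $\av{\Omega}_k\le\eps$. The \emph{empirical rule}
stops at $\hat\tau=k+w$, where $k$ is the first window that passes. The
\emph{expected-gap rule} uses the test $\av{g}_k\le\eps$ instead, and its
stopping time is $\bar\tau$.

\section{Contraction and Stopping Guarantees}
\label{sec:theory}

\subsection{Setting and Assumptions}
\label{sec:setting}

The assumptions are those of \cite{guha}, in their state-dependent form.

\begin{assumption}[Lipschitz operators]
\label{ass:lip}
The map $Q$ is $\rho$-Lipschitz with $\rho<1$, every $P_e$ is $L$-Lipschitz,
and $\gamma:=\rho L<1$.
\end{assumption}

Let $\theta^\star$ be the fixed point of $Q$. Put
$d_s:=\norm{\theta_s-\theta^\star}$ and $R_0:=d_0$.

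\begin{assumption}[Bounded noise]
\label{ass:noise}
Under each law $P(\cdot\mid\theta)$, the displacement
$W_e:=\norm{P_e(\theta^\star)-\theta^\star}$ is almost surely at most $M$.
\end{assumption}

Define
\begin{equation}
\label{eq:constants}
  b:=\frac{\rho M}{1-\gamma},\qquad
  \eps_\star:=2\gamma b+(1+\rho)M,\qquad
  K:=\eps_\star+2\gamma R_0 .
\end{equation}

\begin{assumption}[Local sensitivity]
\label{ass:sens}
For some $\mu>0$ and $r\in(b,\infty]$, we have
$g(\theta)\ge\mu\norm{\theta-\theta^\star}$ whenever
$\norm{\theta-\theta^\star}\le r$.
\end{assumption}

\subsection{Contraction Toward the Noise Ball}

\begin{lemma}[Contraction of the excess distance]
\label{lem:main}
Under Assumptions~\ref{ass:lip} and~\ref{ass:noise}, almost surely, for all
$s\le t$,
\begin{gather}
  d_t-b\le\gamma^{t-s}(d_s-b),
  \qquad\text{and hence}\qquad d_t\le\max\{d_s,b\},
  \label{eq:ball}\\
  \max\{\Omega_s,g_s\}\;\le\;\eps_\star+2\gamma(d_s-b)
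  \;\le\;\eps_\star+2\gamma^{s+1}R_0\;\le\;K.
  \label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
Take $\theta^\star$ as the origin. Then $\norm{Q(\theta)}\le\rho\norm{\theta}$
and $\norm{P_e(\theta)}\le L\norm{\theta}+W_e$, so
\begin{equation}
\label{eq:two}
  \norm{Q(P_e(\theta))}\le\gamma\norm{\theta}+\rho W_e,
  \qquad
  \norm{P_e(Q(\theta))}\le\gamma\norm{\theta}+W_e .
\end{equation}
As $\rho M=(1-\gamma)b$, the first inequality gives
$d_{s+1}-b\le\gamma(d_s-b)$, and \eqref{eq:ball} follows. The sum of the two
bounds $\Omega_s$, and therefore $g_s$, by
$2\gamma d_s+(1+\rho)M=\eps_\star+2\gamma(d_s-b)$. Finally,
$d_s-b\le\gamma^sR_0$ by \eqref{eq:ball}.
\end{proof}

\begin{remark}[Decay and the lower bound]
\label{rem:decay}
The other two headline results of \cite{guha} can be read from \eqref{eq:two}.
Suppose only that $W_e$ has mean at most $\sigma$ under each
$P(\cdot\mid\theta)$. Averaging the first inequality and iterating, and then
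averaging the sum of the two, gives
\[
  \mathbb{E}[d_t]\le\gamma^tR_0+\rho\sigma\frac{1-\gamma^t}{1-\gamma},
  \qquad
  g(\theta)\le2\gamma\norm{\theta-\theta^\star}+(1+\rho)\sigma .
\]
Together with the case $M=0$ of Lemma~\ref{lem:main}, this is the contraction
theorem \cite[Theorems~4.10 and~4.22]{guha}. The second inequality, solved for
the distance, is the lower bound of \cite[Proposition~4.14]{guha}.
\end{remark}

\subsection{The Stopping Theorem}

\begin{theorem}[Windowed stopping]
\label{thm:main}
Suppose Assumptions~\ref{ass:lip}--\ref{ass:sens} hold. Let $\eps>\eps_\star$,
$w\ge1$ and $\eta\ge0$, and let $N\ge0$ be the least integer with
$2\gamma^{N+1}R_0\le\eps-\eps_\star$.
\begin{enumerate}
\item[(i)] \textnormal{(Termination.)} Almost surely every window $k\ge N$
passes. In particular, $\hat\tau\le w+N$.
\end{enumerate}
Moreover, there is an event $\G$ with
$\mathbb{P}(\G^c)\le N\exp(-w\eta^2/(2K^2))$, read as $0$ if $N=0$, on which
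every passing window $k$ with $d_k\le r$ satisfies both of the following.
\begin{enumerate}
\item[(ii)] \textnormal{(Average error.)} $\av{d}_k\le(\eps+\eta)/\mu$.
\item[(iii)] \textnormal{(Endpoint error.)} $d_{k+w}\le(\eps+\eta)/\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Discard the null set on which Lemma~\ref{lem:main} fails.

\emph{(i).} By \eqref{eq:gap}, both $\Omega_s$ and $g_s$ are at most $\eps$ for
$s\ge N$.

\emph{(ii).} Let $\G$ be the event that $\av{g-\Omega}_k\le\eta$ for all $k<N$.
On $\G$, every passing window has $\av{g}_k\le\eps+\eta$; for $k\ge N$ this is
the previous line. If $d_k\le r$, then \eqref{eq:ball} gives $d_s\le r$ for all
$s\ge k$, so $\mu\av{d}_k\le\av{g}_k\le\eps+\eta$.

\emph{(iii).} Let $t=k+w$. If $d_t>b$, then \eqref{eq:ball} gives $d_t\le d_s$
for all $s\le t$, so $d_t\le\av{d}_k$ and (ii) applies. If $d_t\le b$, then
sensitivity and \eqref{eq:gap} give $\mu d_t\le g_t\le\eps_\star<\eps$.

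\emph{Probability of $\G$.} We may assume $N\ge1$, so that $K>0$. Put
$\lambda=\eta/K^2$. Since $0\le\Omega_s\le K$ and $\exp(-x)\le1-x+x^2/2$ for
$x\ge0$,
\[
  \mathbb{E}\bigl[\exp(\lambda(g_s-\Omega_s))\mid\F_s\bigr]
  \le\exp(\lambda g_s)\bigl(1-\lambda g_s+\tfrac12\lambda^2K^2\bigr)
  \le\exp\bigl(\tfrac12\lambda^2K^2\bigr).
\]
Condition successively on the $w$ steps of window $k$ and apply Markov's
inequality:
\[
  \mathbb{P}\bigl(\av{g-\Omega}_k>\eta\bigr)
  \le\exp\bigl(\tfrac12w\lambda^2K^2-w\lambda\eta\bigr)
  =\exp\bigl(-w\eta^2/(2K^2)\bigr).
\]
Summing over $k<N$ completes the proof.
\end{proof}

\section{Comparison with the Printed Statements}
\label{sec:original}

\subsection{Recovering the Original Guarantees}

We first record the claims of \cite[Theorems~4.17 and~4.23]{guha}. Fix
$\eps>\eps_\star$ and $\delta\in(0,1)$. Let $N_{\eps,M}$ be the least integer
$m\ge0$ with $4\gamma^mR_0\le\eps-\eps_\star$, or $0$ if $\gamma=0$, and set
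\begin{equation}
\label{eq:orig_constants}
  T_0:=w+N_{\eps,M},\qquad \eta:=K\sqrt{2\log(2T_0/\delta)/w}.
\end{equation}
Besides Assumptions~\ref{ass:lip}--\ref{ass:sens}, the printed hypotheses are a
window condition and, for the error bounds, a radius condition:
\begin{equation}
\label{eq:orig_hyp}
  w\ge\frac{8K^2}{(\eps-\eps_\star)^2}\log\frac{2T_0}{\delta},
  \qquad
  r\ge b+\frac{\eps-\eps_\star}{4}.
\end{equation}
The printed conclusion is that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:orig_claim}
  \hat\tau\le T_0,\qquad
  \av{d}_{\hat\tau-w}\le\frac{\eps+\eta}{\mu},\qquad
  d_{\hat\tau}\le\frac{\eps+\eta}{\mu}+b .
\end{equation}
The noiseless form \cite[Theorem~4.16]{guha} has $M=0$, and its constant
$N_\eps$ equals our $N$. It claims that, almost surely, $\bar\tau\le w+N$, the
sequence $d_s$ is nonincreasing, and $d_{\bar\tau}\le\eps/\mu$ provided
$\eps\le2\gamma r$.

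Let $n\ge0$ be the least integer with $\gamma^n(R_0-b)\le r-b$. The
\emph{delayed} version of either rule ignores the windows $k<n$. If
$R_0\le r$, then $n=0$ and the rule is unchanged.

\begin{corollary}[The original constants]
\label{cor:original}
Suppose Assumptions~\ref{ass:lip}--\ref{ass:sens} hold and $\eps>\eps_\star$,
and take $T_0$ and $\eta$ from \eqref{eq:orig_constants}.
\begin{enumerate}
\item[(i)] \textnormal{(Empirical rule.)} Almost surely $\hat\tau\le T_0$.
Outside an event of probability at most $\delta/2$, both error bounds in
\eqref{eq:orig_claim} hold whenever $d_{\hat\tau-w}\le r$, even with the term
$b$ deleted. Neither condition in \eqref{eq:orig_hyp} is needed.

\item[(ii)] \textnormal{(Delayed rule.)} If $\gamma>0$ and the radius condition
in \eqref{eq:orig_hyp} holds, the delayed empirical rule satisfies all of
\eqref{eq:orig_claim}, with the term $b$ deleted, with probability at least
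$1-\delta/2$.

\item[(iii)] \textnormal{(Noiseless rule.)} Let $M=0$. Almost surely
$\bar\tau\le w+N$, the sequence $d_s$ is nonincreasing, and
$d_{\bar\tau}\le\eps/\mu$ whenever $d_{\bar\tau-w}\le r$. If
$\eps\le2\gamma r$, the delayed expected-gap rule satisfies all three claims
with no proviso.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{(i).} The definitions give $N\le N_{\eps,M}\le T_0$. Apply
Theorem~\ref{thm:main}, where now
$\mathbb{P}(\G^c)\le N\delta/(2T_0)\le\delta/2$.

\emph{(ii).} The radius condition gives $n\le N_{\eps,M}$, so the delayed rule
stops by time $w+\max\{n,N\}\le T_0$. By \eqref{eq:ball}, every window it tests
has $d_k\le r$.

\emph{(iii).} Here $b=0$, so \eqref{eq:ball} gives monotonicity. Run the proof
of Theorem~\ref{thm:main} with $g_s$ in place of $\Omega_s$ and with $\eta=0$;
the event $\G$ is then certain. If $\eps\le2\gamma r$, then
$\gamma^NR_0\le\eps/(2\gamma)\le r$, so $n\le N$ and we conclude as in (ii).
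\end{proof}

\subsection{Why the Window Must Lie in the Ball}

The proofs in \cite{guha} check that the trajectory enters the sensitivity ball
by time $N_{\eps,M}$ (or $N_\eps$), and infer that the stopping window lies in
the ball. But that time is an \emph{upper} bound for the start of the window,
and the inference needs a lower bound. The rule can in fact stop too early.

\begin{proposition}[Early stopping outside the ball]
\label{prop:counter}
There are systems on $\R$ with independent sampling, both with $M>0$ and with
$M=0$, that satisfy Assumptions~\ref{ass:lip}--\ref{ass:sens},
$\eps>\eps_\star$ and \eqref{eq:orig_hyp}, and for which both error bounds in
\eqref{eq:orig_claim} fail with probability one. In the system with $M=0$ we
also have $\eps\le2\gamma r$ and $d_{\bar\tau}>\eps/\mu$.
\end{proposition}

\begin{proof}
\emph{Operators.} Let $\rho=1-10^{-7}$ and $0\le M\le10^{-8}$, and let
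$e=\pm M$ with equal probabilities. Put
\[
  Q(x)=-\rho x,\qquad P_e(x)=-\min\{|x|,\,x+2\}-e .
\]
Then $L=1$, $\gamma=\rho$, $\theta^\star=0$ and $W_e=M$. Direct computation
gives
\[
  Q(P_e(x))-P_e(Q(x))=c(x)+(1+\rho)e,\qquad
  c(x)=\begin{cases}
    2\min\{\rho x,1\}, & x\ge0,\\
    2\rho\min\{|x|,1\}, & x\le0.
  \end{cases}
\]
As $e$ has mean zero, $g(x)\ge c(x)\ge\rho|x|$ for $|x|\le2$, so we may take
$\mu=\rho$ and $r=2$. Also $\Omega(x;e)<3$ everywhere.

\emph{Parameters.} Choose $\theta_0=10$, $\eps=3$, $w=10^5$ and $\delta=1/2$.
Then $b\le0.1$, $\eps_\star<1$ and $K<21$. Since
$\rho^{3\cdot10^7}\le\exp(-3)<1/20$, we have $N_{\eps,M}\le3\cdot10^7$ and
$\log(2T_0/\delta)<19$. The right-hand sides in \eqref{eq:orig_hyp} are
therefore at most $2\cdot21^2\cdot19<w$ and $0.85<r$. Also
$\eps\le4\rho=2\gamma r$. Finally $\eta<21\sqrt{38/10^5}<1/2$, so every claimed
error bound is less than $4$.

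\emph{Trajectory.} Every order-gap is below $\eps$, so $\hat\tau=\bar\tau=w$.
While $\theta_s\in[9,11]$, the update is $\theta_{s+1}=\rho(\theta_s+e_s)$,
which moves the state by less than $2\cdot10^{-6}$. Hence $d_s>9$ for all
$s\le w$.
\end{proof}

\begin{remark}[The probabilistic step is needed]
Keep $Q$, $\theta_0$, $\eps$, $w$ and $\delta$ as above, and let $P_e(x)$ be
$-x$ or $-|x|$ with equal probabilities. The order-gap is $0$ or $2\rho|x|$
respectively, so $M=0$, $\mu=\rho$ and $r=\infty$. With probability $2^{-w}$
the first $w$ gaps vanish, and the empirical rule stops at $\theta_w>9$. Thus
its error bounds, unlike its time bound, do not hold almost surely, even under
global sensitivity.
\end{remark}

\section{Related Work}
\label{sec:related}

\textbf{Order-gap stopping.}
The framework, the rules and the constants $b$, $\eps_\star$ and $K$ come from
Guha \cite{guha}, which contains the only earlier argument for the stopping
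theorem that we know of. The one-step estimates on distance and order-gap,
rederived in Lemma~\ref{lem:main}, appear there, and Remark~\ref{rem:decay}
differs little from the original derivation. The comparison with conditional
means by a union bound over windows is also Guha's, as is the use of
monotonicity when $M=0$. The companion paper \cite{companion} studies
non-degeneracy of the linearised order-gap. It cautions that a small gap does
not by itself establish convergence, and it proves no finite-sample stopping
bound.

\textbf{Perturbed contractions.}
The dynamics are an iteration of random Lipschitz maps, a subject surveyed by
Diaconis and Freedman \cite{df}. It is a standard fact that a contraction with
bounded perturbations has a limiting error radius, and that larger balls are
invariant. See Birken \cite{birken} for inexact fixed-point iteration, and
Acharya and Fleck \cite{af} for a recent use in control. We claim no novelty
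for this fact.

\textbf{Lower tails of nonnegative sums.}
The last step of Theorem~\ref{thm:main} is the classical exponential-moment
method, as in Hoeffding \cite{hoeffding} and Azuma \cite{azuma}. The shortcut
through $\exp(-x)\le1-x+x^2/2$ for nonnegative summands is taken from Maurer
\cite{maurer}.

\textbf{Stopping stochastic optimisation.}
Patel \cite{patel} analyses estimated stopping criteria for stochastic gradient
descent. Aolaritei, L\'evy, Bach and Jordan \cite{albj} give certificates that
remain valid at data-dependent stopping times in the strongly convex case.
These rules use gradient information in place of the order-gap.

\section{Discussion}
\label{sec:discussion}

\textbf{Where the simplification comes from.}
There are two changes. First, \cite{guha} applies the decaying bound in
\eqref{eq:gap} to $g_s$ and then transfers it to $\Omega_s$ by concentration.
The bound holds for $\Omega_s$ directly. This removes the upper-tail estimate,
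the splitting of the margin $\eps-\eps_\star$, and the window condition, in
which $w$ appears on both sides. What remains is a lower-tail estimate for
nonnegative variables, which is elementary. Second, subtracting $b$ from the
distance makes the noisy recursion homogeneous. The single inequality
\eqref{eq:ball} then replaces the containment lemma, the pigeonhole step, the
second summation of noise, and the separate noiseless proof.

\textbf{Limitations.}
We do not prove the printed error bounds for the undelayed rule when its
window starts outside the sensitivity ball; by
Proposition~\ref{prop:counter}, they are false in that generality. Using the
delay requires bounds on the problem constants, including $R_0$. We also make
no claim about the parts of \cite{guha} that verify
Assumption~\ref{ass:sens} by linearisation or in particular domains, or about
its recentred statement at the effective equilibrium (Corollary~4.20).

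\section{Conclusion}

The order-gap stopping theorem rests on the recursion
$d_{s+1}-b\le\gamma(d_s-b)$ and one lower-tail estimate. The recursion alone
gives termination. For a window that starts in the sensitivity ball, the tail
estimate bounds the average error by $(\eps+\eta)/\mu$, and the recursion
carries the same bound to the state that the rule returns.

\end{document}
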